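# A sharp limit on the terminal weight in sampled Pontryagin-based Nonlinear Model Predictive Control of driftless systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nonlinear Model Predictive Control scheme is studied which solves a continuous-time problem with quadratic cost and holds the first optimal input value for a time $T_S$. It has been proposed that a large terminal weight gives this scheme any prescribed accuracy. We determine how far this is true for smooth driftless systems, near the target and with positive definite stage weights. If Lie brackets of length at most two span the state space, it is true for every small fixed $T_S$. If brackets of length $r\ge3$ are needed, a large weight $pI$ gives an asymptotic error $O(p^{-r/(2r-2)})$, provided that $pT_S^5$ is small. Both exponents are sharp in the worst case. For a three-dimensional system with a small scalar state weight, no diagonal terminal weight achieves an error below order $T_S^{15/4}$. For that system and every small $T_S$, weights beyond order $T_S^{-5}$ create a periodic orbit at a fixed distance from the target.

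## I. INTRODUCTION

Nonlinear Model Predictive Control (NMPC) computes an input by solving an optimal control problem over a receding horizon. When the problem is solved through Pontryagin's Minimum Principle (PMP), the planned input is a function of continuous time, whereas a digital actuator keeps the input constant between samples.

Pagone, Boggio, Novara, Proskurnikov and Calafiore [1] proposed a PMP-based scheme in which only the first value of the planned input is held. Their Theorem 1, given with a preliminary proof, asserts practical stability under local reachability: at a fixed sampling time, a suitable diagonal terminal weight makes an arbitrarily small ball stable and attractive. A practical stability result also appears in the journal version [2]. The argument of [1] enlarges the weight until the predicted terminal error is small. Its Part 3 then bounds the whole predicted trajectory by that error, through a backward Gronwall estimate which omits the input term. This leaves open how much accuracy a large terminal weight can provide.

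Driftless nonholonomic systems are a natural test, since they are reachable although their linearization is not controllable. Quadratic costs can fail to stabilize them asymptotically [3]. The known remedies use special terminal ingredients [4] or non-quadratic stage costs [5], [6], and they apply a whole segment of the optimal input. Held inputs are covered when the hold is part of the prediction [7], or when sampling is fast and terminal and strong regularity conditions hold [8]. In [9] the feedback is built from a regularized Lyapunov function, and the sampling time shrinks with the desired accuracy. The nonrobust loops of [10] arise from constraints and discontinuous value functions. Neither is present in our main counterexample.

The closest results are geometric. Rifford and Trélat [11] derive stabilizing feedbacks from a value function when there are no singular minimizers. The squared control distance is horizontally semiconcave on Carnot groups of step two [12], but not on the Engel group, which has step three [13]. In the Martinet system, geodesics can be close to a singular one in $L^2$ without being close in $L^\infty$ [14], [15]. These results show where the usual stability proof breaks down. They do not decide whether the sampled loop converges, or which terminal weights it tolerates.

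In this paper we answer both questions, locally and for small $T_S$. Let $r$ be the length of the brackets needed to span the state space.

i) For $r=2$, one fixed sampling time allows every accuracy. For $r\ge3$, a large weight $pI$ is admissible whenever $pT_S^5$ is small, whatever the value of $r$ (Theorem 1). The usual semiconcavity estimate, whose constant is of order $p$, would require $pT_S$ to be small.

ii) For the Martinet system with a small scalar state weight, the loop has a periodic orbit far from the target once $pT_S^5$ is large. In suitable orthonormal coordinates, no diagonal terminal weight gives arbitrary accuracy on a fixed ball of initial states (Theorem 2).

iii) For each $r\ge3$, the best error attainable with a weight $pI$ has worst-case order exactly $T_S^{5r/(2r-2)}$ (Corollary 1).

The exponent five has a simple origin. A maneuver of size $s$ costs about $s$ and moves the state by $s^3$ along a third-order bracket. The terminal cost charges $ps^6$ for leaving such an error. The plan therefore contains maneuvers as short as $p^{-1/5}$, and the hold misreads those shorter than $T_S$.

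The paper is organized as follows. Section II describes the scheme, and Section III bounds the variation of the optimal input. Section IV proves practical stability, and Section V proves the matching lower bounds. Two examples are given in Section VI, and Section VII concludes.

## II. NMPC FRAMEWORK

Consider the system

$$\dot x=g_u(x):=\sum_{i=1}^m u_ig_i(x),\qquad x\in\mathbb R^n, \tag{1}$$

with the origin as target. Rescaling time and changing the input linearly, we take the prediction horizon $T_p=1$ and the input weight $R=I$. At each sampling instant the controller minimizes

$$J(x_0,u)=\int_0^1\big(|x|_Q^2+|u|^2\big)\,dt+x(1)^TPx(1),\qquad x(0)=x_0, \tag{2}$$

over $u\in L^2$. Here $|x|_Q^2=x^TQx$, and $Q>0$ unless stated otherwise. The optimal value is $V(x_0)$. In the proofs we write $h=T_S$.

**Assumption 1.** The fields $g_i$ are smooth. Together with their Lie brackets of length at most $r$, where $r\ge2$, they span $\mathbb R^n$ at the origin.

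The least such length is called the *step*. Let $d(x,x')$ be the infimum of $\int|u|\,dt$ over the inputs steering $x$ to $x'$, and let $d(x)=d(x,0)$. On a compact set where the spanning condition holds, one has [16]

$$C^{-1}|x-x'|\le d(x,x')\le C|x-x'|^{1/r}. \tag{3}$$

We use the convention $[X,Y]=DY\,X-DX\,Y$.

### A. Pontryagin-based solution

Up to the end of Section IV, $P=pI$ with $p\ge1$. The positive constants $c,C$ depend only on the system and on $Q$.

Following an almost shortest path to the origin gives $V(x_0)\le Cd(x_0)^2$. Hence there is a neighborhood $\mathcal N=\{d\le\delta_1\}$ on which $V\le1$ and minimizing sequences stay in a fixed ball where (3) holds. Minimizers then exist by weak compactness. Since the end point is free, every minimizer is smooth and satisfies

$$u_i=-\tfrac12\lambda^Tg_i,\qquad \dot\lambda=-2Qx-(Dg_u)^T\lambda,\qquad \lambda(1)=2Px(1). \tag{4}$$

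The Hamiltonian $|x|_Q^2-|u|^2$ is constant along it. For a minimizer, put

$$\ell(t)=|x(t)|_Q^2+|u(t)|^2,\qquad L=\sqrt{\ell(0)}.$$

**Lemma 1.** For $x_0\in\mathcal N$, every minimizer satisfies $|\dot\ell|\le C\ell$, $|\lambda|\le C\sqrt p$, and

$$L^2\le CV(x_0),\qquad d(x_0)^2+V(x_0)\le C\big(L^2+p^{-1/(r-1)}\big). \tag{5}$$

*Proof.* Since the Hamiltonian is constant, $\dot\ell=4x^TQg_u$, so $|\dot\ell|\le C\ell$. Thus $\ell(t)$ is comparable to $L^2$ on $[0,1]$, and $L^2\le CV$. The bound on $\lambda$ follows from (4) and $p|x(1)|^2\le V\le1$. Finally, by (3),

$$d(x_0)\le CL+d(x(1))\le CL+C\big(d(x_0)^2/p\big)^{1/(2r)}.$$

This gives $d(x_0)\le C(L+p^{-1/(2r-2)})$, and we recall that $V\le Cd^2$. ∎

**Remark 1.** The bound $|x(t)|+|u(t)|\le CL\le C'd(x_0)$ holds for every $P\ge0$. State and input constraints with the origin in their interior are therefore inactive near the target. The same is true of a nonnegative barrier term that vanishes near the origin. We omit both.

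## III. VARIATION OF THE OPTIMAL INPUT

Holding $u(0)$ is justified only if $u$ varies little during one sampling interval. The bound $|\lambda|\le C\sqrt p$ gives $|\dot u|\le C\sqrt p\,L$, and optimality improves this considerably. Part 2 below is a quantitative form of the classical argument for the Goh condition [17]. That argument was used in [18] to prove Lipschitz regularity of the distance in step two.

**Proposition 1.** Let $\omega=1$ if $r=2$, and $\omega=p^{1/5}$ if $r\ge3$. If $\delta_1$ is small and $p$ is large, every minimizer with $x_0\in\mathcal N$ satisfies

$$|\dot u(t)|\le C\omega L,\qquad 0\le t\le1 .$$

*Proof.* Let $M$, $M_2$ and $M_3$ be the maxima, over time and indices, of $|\lambda|$, $|\lambda^T[g_i,g_j]|$ and $|\lambda^T[g_i,[g_j,g_k]]|$. For every smooth field $X$, (4) gives

$$\tfrac{d}{dt}\,\lambda^TX=\lambda^T[g_u,X]-2x^TQX. \tag{6}$$

Hence $|\dot u|\le C(1+M_2)L$, and it suffices to show $M_2\le C\omega$.

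**Part 1: Brackets of length three.** Let $X=[g_i,[g_j,g_k]]$. A commutator of ten flows, each of duration $s$, moves a point by $\pm s^3X+O(s^4)$, with either sign available. Insert it at time $t$, continue with $u$, and rescale the total duration to one. The running cost increases by at most $Cs$.

The terminal state changes by $\Delta=\pm s^3\Phi X+O(s^4)$, where $\Phi$ is the transition matrix of the linearized dynamics from $t$ to $1$. The terminal cost changes by $\lambda(1)^T\Delta+p|\Delta|^2$, and $\Phi^T\lambda(1)=\lambda(t)+O(1)$ by (4). Optimality gives

$$M_3s^3\le C\big(s+\sqrt p\,s^4+ps^6\big).$$

Taking $s=p^{-1/5}$, we obtain $M_3\le Cp^{2/5}$.

**Part 2: Brackets of length two.** We show that, for $0<\tau\le1$,

$$M_2\le C\big(\tau^{-1}+L\tau M_3+L^2\tau^2M\big). \tag{7}$$

Let $I=[t_1-\tau,t_1]\subset[0,1]$. Let $G_i^t$ be the push-forward of $g_i$ by the flow of $g_u$ from time $t$ to time $t_1$. For a bounded input $v$ supported in $I$, put $G_v^t=\sum_iv_i(t)G_i^t$. Under the input $u+sv$, the state at time $t_1$ is obtained from $x(t_1)$ by the flow of $sG_v^t$ over $I$.

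Impose the $n$ linear conditions $\int_IG_v^t(x(t_1))\,dt=0$. The displacement of $x(t_1)$ is then $s^2\Delta(v)+O(s^3)$, where

$$\Delta(v)=\tfrac12\iint_{t'<t}[G_v^{t'},G_v^t](x(t_1))\,dt'\,dt .$$

The cost incurred after $t_1$ is a smooth function of the state at $t_1$, with gradient $\lambda(t_1)$. Its Hessian, which involves $p$, does not contribute at order $s^2$. The coefficient of $s^2$ in the running cost on $I$ is at most $C\|v\|_2^2$. Therefore

$$\lambda(t_1)^T\Delta(v)\ge-C\|v\|_2^2. \tag{8}$$

Near $x(t_1)$ we have $G_i^t=g_i-\int_t^{t_1}[g_u,g_i]+O(L^2\tau^2)$ in $C^1$. Thus, at $x(t_1)$,

$$\lambda^T[G_i^{t'},G_j^t]=\lambda^T[g_i,g_j]+O(L\tau M_3+L^2\tau^2M).$$

Fix $i\ne j$ and a sign. Let the other components of $v$ vanish, and set

$$v_i+\mathrm iv_j=\sum_{k=1}^{n+1}c_ke^{\pm2\pi\mathrm ik(t-t_1)/\tau}.$$

The real coefficients $c_k$ can be chosen to satisfy the $n$ conditions and $\sum c_k^2=1$. Then $\|v\|_2^2=\tau$, $\|v\|_1\le\tau$, and

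$$\iint_{t'<t}\big(v_i(t')v_j(t)-v_j(t')v_i(t)\big)\,dt'\,dt=\pm\tau^2\sum_k\frac{c_k^2}{2\pi k}.$$

Using both signs in (8), we bound $|\lambda^T[g_i,g_j]|$ at every $t_1\ge\tau$ by the right-hand side of (7). By (6), this quantity varies by at most $CL\tau(M_3+1)$ on $[0,\tau]$. This proves (7).

**Part 3: Choice of $\tau$.** For $r\ge3$, take $\tau=p^{-1/5}$. Part 1 and $M\le C\sqrt p$ give $M_2\le Cp^{1/5}$.

For $r=2$, Assumption 1 gives $M\le C(L+M_2)$, and $M_3\le CM$. With $\tau=1$, (7) becomes $M_2\le C(1+LM_2)$. Since $L\le C\delta_1$ is small, $M_2\le C$. ∎

The next lemma converts an input error into a distance. It uses the standard device of lifting to a free nilpotent group.

**Lemma 2.** Let two inputs on $[0,h]$ be bounded by $K$ and differ by at most $\eta K$, where $\eta\le1$ and $s=Kh$ is small. Their end points from a common initial state in $\mathcal N$ are at distance $d\le Cs(\eta^{1/r}+s^{1/r})$.

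*Proof.* Rescale them to inputs $v,v'$ on $[0,1]$, bounded by one, for the fields $sg_i$. Their iterated integrals of order at most $r$ differ by $O(\eta)$. These integrals represent the end points of $v$ and $v'$ in the free nilpotent group of step $r$ with $m$ generators.

By (3) in that group, we can append to $v'$ an input of length at most $C\eta^{1/r}$ so that all these integrals agree with those of $v$. In the original system, the appended path has length at most $Cs\eta^{1/r}$. By the Chen–Fliess expansion to order $r$, the remaining Euclidean error is $O(s^{r+1})$. By (3), it corresponds to a distance $O(s^{1+1/r})$. ∎

## IV. CLOSED-LOOP LOCAL STABILITY AND CONVERGENCE

We use the closed loop of [1]. Unlike Definition 2 of that paper, which lets the region of attraction depend on the accuracy, we fix a ball of initial states and ask one terminal weight to serve all of it.

**Definition 1.** A *closed-loop trajectory* is obtained as follows. At each time $t_k=kT_S$, select a global minimizer $u_k$ of (2) with $x_0=x(t_k)$. Apply the constant input $u_k(0)$ on $[t_k,t_{k+1})$.

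**Definition 2.** The *asymptotic error* $e_\delta(T_S,P)$ is the supremum of $\limsup_{t\to\infty}|x(t)|$ over all closed-loop trajectories with $|x(0)|\le\delta$.

**Theorem 1 (Practical stability).** Let Assumption 1 hold and let $Q>0$. There exist $\delta,c,C>0$ with the following property. Let $P=pI$, $p\ge C$ and $T_S\le c$. If $r\ge3$, assume also that $pT_S^5\le c$. Then every closed-loop trajectory with $|x(0)|\le\delta$ satisfies

$$d(x(t))\le Ce^{-ct}d(x(0))+Cp^{-1/(2r-2)},$$

and

$$e_\delta(T_S,pI)\le Cp^{-r/(2r-2)}.$$

In particular, for $r=2$ the error tends to zero as $p\to\infty$ at a fixed sampling time.

*Proof.* The hypotheses make $\omega h$ as small as we wish. Consider one step from $x_0\in\mathcal N$, with minimizer $(x(\cdot),u(\cdot))$, value $V=V(x_0)$ and next sample $x^+$. The case $L=0$ is trivial.

**Part 1: One-step estimate.** Proposition 1 and Lemma 2 show that $x^+$ can be joined to $x(h)$ by a path of length at most $\gamma Lh$, where $\gamma=C(\omega h)^{1/r}$ is small.

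From $x^+$, follow this path in time $\gamma h$, at a cost of at most $C\gamma hL^2$. Then apply $u|_{[h,1]}$, and rest at $x(1)$ for the remaining time $(1-\gamma)h$. Since $\int_0^h\ell\ge(1-Ch)hL^2$, this competitor gives

$$V(x^+)\le V-\tfrac12hL^2+h|x(1)|_Q^2. \tag{9}$$

**Part 2: Exponential decay.** We have $|x(1)|_Q^2\le CV/p$. For large $p$, (5) and (9) give

$$V(x^+)\le(1-ch)V+hp^{-1/(r-1)}.$$

As long as the samples lie in $\mathcal N$, their values $V_k$ therefore satisfy

$$V_k\le Ce^{-ct_k}d(x(0))^2+Cp^{-1/(r-1)}.$$

By (5), on $[t_k,t_{k+1}]$ we have $d(x(t))\le C(\sqrt{V_k}+p^{-1/(2r-2)})$. For small $\delta$ and large $p$, induction shows that the trajectory stays in $\mathcal N$. This proves the first estimate.

**Part 3: Monotonicity of the value.** We claim that

$$V(x^+)\le V-\tfrac14h|u(0)|^2. \tag{10}$$

If $L^2\ge4|x(1)|_Q^2$, this follows from (9). Otherwise, $pL^2\le C$. For $w\in\mathbb R^m$ with $|w|\le L$, let $x_w$ start at $e^{g_w}(x_0)$ and be driven by $u-w$. Let $\psi(w)$ be its cost.

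If $u$ were zero, $x_w(1)$ would equal $x_0$ for all $w$. By smooth dependence on $u\in L^\infty$, the first two derivatives of $x_w(1)$ in $w$ are thus $O(L)$. Moreover, $|x_w(1)|\le C/\sqrt p$. Hence

$$\|D^2\psi\|\le C(1+pL^2+\sqrt p\,L)\le C .$$

The cost is stationary in $u$, and its gradient in the initial state is $\lambda(0)$. So (4) gives $\nabla\psi(0)=-2u(0)$. Therefore

$$V(x^+)\le\psi(hu(0))\le V-2h|u(0)|^2+Ch^2|u(0)|^2,$$

which proves (10).

**Part 4: Asymptotic error.** By (10), $u_k(0)\to0$. The constancy of the Hamiltonian gives

$$|x(t_k)|_Q^2\le|u_k(0)|^2+CV_k/p .$$

Since $\limsup V_k\le Cp^{-1/(r-1)}$, we obtain $\limsup|x(t_k)|^2\le Cp^{-r/(r-1)}$. The motion between samples tends to zero, and the proof is complete. ∎

## V. LIMITS ON THE TERMINAL WEIGHT

Consider the Martinet system, with state $x=(\xi,y,z)$:

$$\dot\xi=u_1,\qquad\dot y=u_2,\qquad\dot z=y^2u_1. \tag{11}$$

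It has step three. We allow every terminal cost of the form

$$p_1(\xi+\beta z)^2+p_2y^2+p_3z^2,\qquad p_1\ge p_3>0,\quad p_2\ge0,\quad|\beta|\le1. \tag{12}$$

This class contains $pI$. It also contains **every positive diagonal matrix** $\operatorname{diag}(P_1,P_2,P_3)$ in the orthonormal coordinates $\big((\xi+z)/\sqrt2,\;y,\;(\xi-z)/\sqrt2\big)$. For such a matrix,

$$p_1=\frac{P_1+P_3}2,\qquad p_2=P_2,\qquad\beta=\frac{P_1-P_3}{P_1+P_3},\qquad p_3=\frac{2P_1P_3}{P_1+P_3}.$$

**Theorem 2 (Cycling and stalling).** Consider (11) with $Q=qI$, $0<q\le1/4$, and let $\delta>0$. There exist $h_0,K,c>0$, depending only on $q$ and $\delta$, such that the following holds for every $T_S\le h_0$ and every terminal cost (12).

(i) If $p_3\ge KT_S^{-5}$, the ball $|x|\le\delta$ contains a nonconstant closed-loop trajectory of period $2T_S$ along which $\xi\equiv-\delta/2$.

(ii) The same ball contains a closed-loop equilibrium of norm at least $c(1+p_3)^{-3/4}$.

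The minimizer is unique at every sample of these trajectories. Consequently, $e_\delta(T_S,P)\ge cT_S^{15/4}$ for all terminal costs (12).

*Proof.* The last assertion follows from (i) and (ii), after decreasing $c$. We prove (ii) in Part 1 and (i) in Parts 2–7.

**Part 1: A comparison inequality and the equilibria.** Let $u$ satisfy (4), with co-state $(\lambda_1,\lambda_2,\lambda_3)$. Let $u+v$ be another input, $\Delta x$ the difference of the trajectories, and $\eta=\int_0^tv_2$ its second component. By convexity of the state costs,

$$J(u+v)-J(u)\ge\int_0^1\big(|v|^2+2u^Tv+2qx^T\Delta x\big)dt+\lambda(1)^T\Delta x(1).$$

Writing the last term as the integral of its derivative and using (4), we obtain

$$J(u+v)-J(u)\ge\int_0^1\Big(|v|^2+\lambda_3\big[(u_1+v_1)\eta^2+2y\eta v_1\big]\Big)dt. \tag{13}$$

For $z_0>0$, take $y\equiv0$, $z\equiv z_0$ and $\xi=\xi_0\cosh(\sqrt q\,t)$, where

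$$\xi_0=-\frac{p_1\beta z_0}{p_1\cosh\sqrt q+\sqrt q\sinh\sqrt q}.$$

This trajectory satisfies (4), with $\lambda_1=-2\dot\xi$, $\lambda_2=0$ and $\lambda_3(1)=\beta\lambda_1(1)+2p_3z_0$. Moreover,

$$u(0)=0,\qquad|\xi_0|\le z_0,\qquad|\lambda_3|\le C(1+p_3)z_0,\qquad J(u)\le C(1+p_3)z_0^2 .$$

If $J(u+v)\le J(u)$, then $\|u_1+v_1\|_1\le\sqrt{J(u)}$. Since $\eta^2\le\|v\|_2^2$, (13) gives

$$0\ge\big(1-C(1+p_3)^{3/2}z_0^2\big)\|v\|_2^2 .$$

For $z_0=c(1+p_3)^{-3/4}$ with $c$ small, $u$ is thus the unique minimizer. This proves (ii).

**Part 2: Rescaling and the limit profiles.** We look for a state whose optimal plan begins with a short sideways maneuver. Let $\bar\xi$ solve $\ddot{\bar\xi}=q\bar\xi$, with $\bar\xi(0)=-\delta/2$ and $\bar\xi(1)=0$. Write $\dot{\bar\xi}=ba$, where $b=\dot{\bar\xi}(0)>0$ and

$$a=\frac{\cosh(\sqrt q(1-t))}{\cosh\sqrt q}\in[0.88,1].$$

Put $\varepsilon=h/2$, $N=1/\varepsilon$ and $t=\varepsilon\tau$. A prime denotes $d/d\tau$. Define $W,Y,Z$ on $[0,N]$ by

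$$u_1=b(a+W),\qquad y=b\varepsilon Y,\qquad z=b^3\varepsilon^3Z .$$

Then $u_2=bY'$ and $Z'=Y^2(a+W)$. Let $E=\int_0^N(W^2+Y'^2)\,d\tau$.

For $\theta=(\alpha,\sigma)$ in the square $\Theta=[1-\kappa,1+\kappa]^2$, put

$$\mu=2\sigma/\alpha^2,\qquad S(Y)=Y\sqrt{\mu-\mu^2Y^2/4},$$

and define profiles on $[0,\infty)$ by

$$Y_*'=-S(Y_*),\qquad Y_*(0)=\alpha,\qquad W_*=-\mu Y_*^2/2 .$$

They decay exponentially. Set

$$w=\int_0^\infty Y_*^2(1+W_*),\qquad E_*=\int_0^\infty(W_*^2+Y_*'^2),\qquad A=2\int_0^\alpha S(Y)\,dY .$$

Substitution gives $E_*+\mu w=A$.

At $\theta=(1,1)$ we have $\mu=2$ and $Y_*=\sqrt2\,\operatorname{sech}(\sqrt2\,\tau+s_0)$, where $e^{s_0}=1+\sqrt2$. There $w>0$, $A=\frac23(2\sqrt2-1)<1.22$, and $(16/5)^{3/2}/(3\sqrt\mu)>1.34$. An integration by parts gives

$$\tfrac32\mu^2\int_0^\infty\tau Y_*^2\,d\tau=6\log(1+e^{-2s_0})=6\log(4-2\sqrt2)<0.96 .$$

We can therefore fix $\kappa>0$ so small that, throughout $\Theta$,

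$$w>0,\qquad A<\frac{(16/5)^{3/2}}{3\sqrt\mu},\qquad\tfrac32\mu^2\int_0^\infty\tau Y_*^2\,d\tau<1. \tag{14}$$

To each $\theta$ we associate the initial state $\xi(0)=-\delta/2$, $Y(0)=\alpha$, $Z(0)=-w$.

In Parts 3–6 we consider an arbitrary sequence of these problems such that $\varepsilon\to0$, $\varepsilon^5p_3\to\infty$ and $\theta$ converges, together with arbitrary minimizers. The symbols $\alpha,\mu,w,A,E_*,Y_*,W_*$ refer to the limit of $\theta$.

**Part 3: Energy estimate.** Let $\bar J=\int_0^1(\dot{\bar\xi}^2+q\bar\xi^2)\,dt$. Integration by parts gives, for every input,

$$J=\bar J+b^2\varepsilon E+q\int_0^1\big((\xi-\bar\xi)^2+y^2+z^2\big)dt+2\dot{\bar\xi}(1)\xi(1)+x(1)^TPx(1). \tag{15}$$

Fix a smooth compactly supported pair close to $(W_*,Y_*)$ in $L^2\times H^1$. Since $a\to1$ on bounded $\tau$-intervals, small changes on $[0,1]$ enforce the initial value of $Y$ and the condition $Z(N)=0$. Adding a constant of order $1/N$ to $W$ on $[N/2,N]$ enforces $\int W=0$.

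This competitor has $x(1)=0$, and the integral in (15) is $O(\varepsilon^2)$. As the approximation is arbitrarily good, the minimizers satisfy $J\le\bar J+b^2\varepsilon(E_*+o(1))$.

On the other hand, completing squares and using $p_1\ge p_3$ and $|\beta|\le1$, we get

$$2\dot{\bar\xi}(1)\xi(1)+x(1)^TPx(1)\ge\tfrac12p_3z(1)^2-3b^2/p_3 .$$

Since $1/p_3=o(\varepsilon)$, the minimizers obey

$$E+\tfrac12b^4\varepsilon^5p_3Z(N)^2\le E_*+o(1).$$

Hence $Z(N)\to0$, that is, $\int_0^NY^2(a+W)\to w$. Add $\nu$ times this integral to $E$ and use $w>0$. Uniformly for $0<\nu\le\mu$, we obtain

$$\int_0^N\Big[\big(W+\tfrac\nu2Y^2\big)^2+Y'^2+\nu aY^2-\tfrac{\nu^2}4Y^4\Big]d\tau\le A+o(1). \tag{16}$$

**Part 4: Exclusion of large excursions.** Let $\hat Y=\max|Y|$. Suppose that $\mu\hat Y^2\ge16/5$ along a subsequence, and take $\nu=16/(5\hat Y^2)$. Since $a\ge0.88$,

$$\nu aY^2-\tfrac{\nu^2}4Y^4\ge0.08\,\nu Y^2+\tfrac{\nu^2}4Y^2(\hat Y^2-Y^2).$$

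By (16), $\int_0^N(Y/\hat Y)^2$ is bounded, so $\min|Y|/\hat Y\to0$. Thus $|Y|$ takes all values between $o(\hat Y)$ and $\hat Y$. The left-hand side of (16) is then at least

$$\nu\int_0^N|Y'|\,|Y|\sqrt{\hat Y^2-Y^2}\,d\tau\ge(1-o(1))\frac{\nu\hat Y^3}3\ge(1-o(1))\frac{(16/5)^{3/2}}{3\sqrt\mu}.$$

This contradicts (14). Eventually, therefore, $\mu Y^2<16/5$, and

$$U:=\mu aY^2-\tfrac{\mu^2}4Y^4\ge0.08\,\mu Y^2 .$$

**Part 5: Convergence of the minimizers.** With $\nu=\mu$, the left-hand side of (16) is the sum of the three nonnegative terms $\|W+\mu Y^2/2\|_2^2$, $\|Y'\|_2^2$ and $\int U$. Hence $(W,Y)$ is bounded in $L^2\times H^1$.

Let $(\tilde W,\tilde Y)$ be a weak limit on $[0,\infty)$ along a subsequence, with $Y\to\tilde Y$ locally uniformly. Each of the three terms is lower semicontinuous. Since $\tilde Y(0)=\alpha$ and $\tilde Y(\infty)=0$, their values at the limit add up to

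$$\|\tilde W+\mu\tilde Y^2/2\|_2^2+\|\tilde Y'+S(\tilde Y)\|_2^2+A .$$

By (16), the limit is $(W_*,Y_*)$, and each term converges to its value at the limit. This gives $\|W+\mu Y^2/2\|_2\to0$ and $\|Y'-Y_*'\|_2\to0$. It also shows that the tails of $\int U$, and hence of $\int Y^2$, are uniformly small. Thus $\|Y-Y_*\|_{H^1(0,N)}\to0$, and $Y\to Y_*$ uniformly on $[0,N]$.

Put $\Lambda=b\varepsilon^2\lambda_3$ and $\chi=-\lambda_1/(2b)-a$. Conditions (4) give

$$W+\tfrac12\Lambda Y^2=\chi,\qquad Y''=q\varepsilon^2Y+\Lambda Y(a+W),$$

$$\frac{d\chi}{dt}=\frac qb(\xi-\bar\xi),\qquad\frac{d\Lambda}{dt}=-2qb\varepsilon^2z .$$

Here $|\xi-\bar\xi|\le b\sqrt{\varepsilon E}$ and $z$ is bounded. So the oscillations of $\chi$ and $\Lambda$ over the whole horizon tend to zero. It follows that

$$\tfrac12(\Lambda(0)-\mu)Y^2-\chi(0)\to0\quad\text{in }L^2(0,1).$$

Since $Y_*^2$ is not constant, $\Lambda(0)\to\mu$ and $\chi(0)\to0$. Therefore $\Lambda\to\mu$ and $W\to W_*$ uniformly on $[0,N]$. Finally, $Y''$ is bounded, so the $L^2$ convergence of $Y'$ gives $Y'(0)\to Y_*'(0)$.

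**Part 6: Uniqueness.** Let $(W,Y)$ and $(W+\Delta W,Y+\Delta Y)$ be two minimizers of the same problem in the sequence. Rescaling (13) and completing the square, we get

$$0\ge\int_0^N\Big[(\Delta W+\Lambda Y\Delta Y)^2+(\Delta Y')^2+\big(\Lambda(a+W+\Delta W)-\Lambda^2Y^2\big)(\Delta Y)^2\Big]d\tau .$$

Part 5 applies to both minimizers. The coefficient of $(\Delta Y)^2$ is thus $\mu a-\frac32\mu^2Y_*^2+o(1)$, uniformly in $\tau$, and is eventually at least $-\frac32\mu^2Y_*^2$.

As $\Delta Y(0)=0$, we have $\Delta Y(\tau)^2\le\tau\|\Delta Y'\|_2^2$. The last inequality of (14), which is Bargmann's positivity criterion, forces $\Delta Y=0$. Then $\Delta W=0$ as well.

**Part 7: The periodic orbit.** The sequence was arbitrary and $\Theta$ is compact. Hence, if $h$ is small and $h^5p_3$ is large, the minimizer is unique for every $\theta\in\Theta$. Moreover, the map

$$F(\theta)=\big(Y'(0)+\alpha,\;-1-W(0)\big)$$

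is uniformly as close as we wish to

$$F_*(\alpha,\sigma)=\big(\alpha-\sqrt{2\sigma-\sigma^2},\;\sigma-1\big).$$

The map $F$ is continuous. Indeed, for fixed $h$ and $P$ the co-states are bounded, and a limit of minimizing solutions of (4) is the unique minimizer for the limiting initial state.

The first component of $F_*$ is negative on the side $\alpha=1-\kappa$ and positive on $\alpha=1+\kappa$. The second is negative on $\sigma=1-\kappa$ and positive on $\sigma=1+\kappa$. The same holds for $F$, which therefore has a zero by the Poincaré–Miranda theorem.

At the corresponding state $(-\delta/2,y_0,z_0)$, the optimal input satisfies

$$u_1(0)=0,\qquad u_2(0)=-2y_0/h,\qquad y_0>0 .$$

Holding it leaves $\xi$ and $z$ unchanged and sends $y_0$ to $-y_0$. The problem is invariant under $(y,u_2)\mapsto(-y,-u_2)$, so the next step returns to the initial state. Since $y_0=O(h)$ and $z_0=O(h^3)$, the orbit lies in $|x|\le\delta$ for small $h$. This proves (i). ∎

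**Corollary 1 (Optimal accuracy).** Let $r\ge3$. Every system satisfying Assumption 1, with $Q>0$, has

$$\inf_{p>0}e_\delta(T_S,pI)\le CT_S^{5r/(2r-2)}$$

for small $\delta$ and $T_S$. Conversely, there is a polynomial system of step $r$ with the following property. For $Q=qI$, $0<q\le1/4$, every $\delta>0$ and all small $T_S$,

$$e_\delta(T_S,pI)\ge c(1+p)^{-r/(2r-2)}\ \text{ for all }p>0,\qquad e_\delta(T_S,pI)\ge\delta/2\ \text{ for }p\ge KT_S^{-5}.$$

In particular, $\inf_pe_\delta(T_S,pI)\ge cT_S^{5r/(2r-2)}$ for this system.

*Proof.* For the upper bound, take $p=cT_S^{-5}$ in Theorem 1.

For the converse, take the product of (11) with $\dot x_4=u_3$, $\dot x_5=u_4$, $\dot x_6=x_5^{r-1}u_3$. The optimal control problem splits into two independent problems. Theorem 2(i) gives the bound $\delta/2$.

Now start the first factor at the origin and the second at $(0,0,\zeta)$, with $\zeta>0$. An input $v$ of the second factor changes $x_6$ by at most $\|v\|_2^r$. Hence

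$$J(v)-J(0)\ge\|v\|_2^2-2(p+q)\zeta\|v\|_2^r .$$

If $J(v)\le J(0)$, then $\|v\|_2^2\le(p+q)\zeta^2$. So $v=0$ is the unique minimizer whenever $2(p+q)^{r/2}\zeta^{r-1}<1$. This gives a closed-loop equilibrium with $\zeta=c(1+p)^{-r/(2r-2)}$. ∎

## VI. EXAMPLES

### A. Divergence from an isolated equilibrium

Driftless systems satisfy the reachability assumption of [1], but their equilibria are not isolated, as that paper also assumes. The mechanism of Theorem 2 does not rely on this. Consider

$$\dot\xi=\xi+u_1,\qquad\dot y=y+u_2,\qquad\dot z=3z+y^2u_1, \tag{17}$$

whose drift vanishes only at the origin. Here the orbit is explicit, and $T_S$ need not be small.

We use the following result of Agrachev, Bonnard, Chyba and Kupka [14]. A geodesic of (11) issued from the origin, whose projection on the $(\xi,y)$ plane is not a line, has its cut point at its first return to $y=0$. Before that point it is the unique shortest path.

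**Proposition 2.** Consider (17) without state or input bounds, with any $0<T_S\le T_p=1$.

(i) For $Q=0$ and the terminal constraint $x(1)=0$, there are unbounded closed-loop trajectories starting arbitrarily close to the origin.

(ii) For all $\delta,\rho>0$ there is $\varepsilon_0>0$ with the following property. If $0\le Q\le\varepsilon_0I$ and $P\ge I/\varepsilon_0$, some closed-loop trajectory with $|x(0)|\le\delta$ leaves the ball $|x|\le\rho$.

*Proof.* For $0<\gamma<1$ and $y_0>0$, follow the unit-speed geodesic of (11) from the origin with $\dot\xi=\gamma(1-y^2/y_0^2)$ and $\dot y>0$, until $y=y_0$. Call its end point $x_0=(\xi_0,y_0,z_0)$. Its length is $y_0I(\gamma)$, where

$$I(\gamma)=\int_0^1\frac{ds}{\sqrt{1-\gamma^2(1-s^2)^2}}$$

takes every value in $(1,\infty)$. By the cited result, its reversal is the unique shortest path from $x_0$ to the origin. This path starts with the input direction $(0,-1)$.

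The variables $\tilde x=(e^{-t}\xi,e^{-t}y,e^{-3t}z)$ and $\tilde u=e^{-t}u$ turn (17) into (11), and the cost into $\int_0^1e^{2t}|\tilde u|^2dt$. By the Cauchy–Schwarz inequality, the minimizer follows the shortest path with speed $2d(x_0)e^{-2t}/(1-e^{-2})$.

Holding its first value for a time $h$ leaves $\tilde\xi$ and $\tilde z$ unchanged. It decreases $\tilde y$ by $2y_0I(\gamma)(1-e^{-h})/(1-e^{-2})$. Choose $\gamma$ so that $I(\gamma)=(1-e^{-2})/(1-e^{-h})$, which exceeds one. Then

$$x(h)=(e^h\xi_0,\,-e^hy_0,\,e^{3h}z_0).$$

Up to reflection, this is the end point of the same construction with $y_0$ replaced by $e^hy_0$. By induction,

$$x(t_k)=\big(e^{t_k}\xi_0,\,(-1)^ke^{t_k}y_0,\,e^{3t_k}z_0\big).$$

Since $y_0$ is arbitrarily small, (i) follows.

For (ii), let the initial states converge to a sample of this orbit, let $Q\to0$, and let the least eigenvalue of $P$ tend to infinity. The optimal costs are at most $2d^2/(1-e^{-2})+o(1)$, and $d$ is continuous. By weak compactness and uniqueness, the minimizers converge strongly in $L^2$ to the constrained minimizer.

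The PMP gives $2e^{2t}\tilde u_1=-\lambda_1-\lambda_3\tilde y^2$ and $2e^{2t}\tilde u_2=-\lambda_2$, where the oscillations of $\lambda_1$ and $\lambda_3$ tend to zero. The limit of $\tilde y^2$ is not constant, so $\lambda_1$ and $\lambda_3$ are bounded, and so is $\dot\lambda_2$. The inputs are thus uniformly Lipschitz, and their first values converge. Apply this to the finitely many steps that the orbit needs to leave $|x|\le\rho$. ∎

### B. Comparison with a piecewise constant parametrization

The PMP scheme is compared in [1] with a direct scheme that optimizes over piecewise constant inputs. For (11), the direct scheme has no accuracy limit.

Let $Q=qI>0$, $P=pI$ and $T_S=1/N$, with a fixed integer $N\ge4$. Restrict (2) to inputs that are constant on each sampling interval, and call the optimal value $V_N$. Constants may now depend on $N$ and on a bound for the states.

Four moves reach the origin: set $y=|z|^{1/3}$, move $\xi$ so as to cancel $z$, set $y=0$, and set $\xi=0$. Hence $V_N\le C|x|^{2/3}$ on bounded sets, uniformly in $p$. On a fixed sublevel set of $V_N$, the cost of the first interval is at least $c|x(t)|^2$ for every $t$ in that interval. Shifting the optimal input and appending a zero gives

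$$V_N(x^+)\le V_N(x)-cV_N(x)^3+CV_N(x)/p .$$

For large $p$ the sublevel set is invariant, and $\limsup V_N\le Cp^{-1/2}$. Thus $\limsup|x(t)|\le Cp^{-1/4}$, which tends to zero at the fixed sampling time. The limit in Theorem 2 therefore comes from planning with inputs that the hold cannot execute.

## VII. CONCLUSIONS

We determined the worst-case accuracy of sampled Pontryagin-based NMPC for driftless systems near the target. In step two, enlarging the terminal weight gives any accuracy at a fixed small sampling time. From step three on, a scalar weight can safely grow to order $T_S^{-5}$ and, in the worst case, no further. The resulting error has order $T_S^{5r/(2r-2)}$, and in step three diagonal weights do not improve this worst-case order.

The lower bounds were proved for particular systems with a small scalar state weight, and we do not claim that the periodic orbits are attracting. It remains open to describe the set of initial states that they trap, and to characterize the systems of step at least three that escape the limit.
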